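# One More Round: Near-Tight Communication Bounds for Local and Global Equalized Odds in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated post-processing can make a binary classifier fair inside every client (*local fairness*) and on the pooled population (*global fairness*). Local constraints alone need no communication, and in LoGoFair (Zhang et al. 2025a) their multipliers never leave the clients. This raises two questions: (**CH1**) *How far can the communication of such a procedure be reduced?* (**CH2**) *Do the local constraints add to it?*

We answer both for two-group equalized odds (EO) with fixed tolerances in $(0,0.01]$. There are $m$ clients who know their own distributions. They send $B$ bits each, on average, over a fixed number $r\ge2$ of rounds, and server broadcasts are free.

*For CH1*, we prove that for large $m$ and at least polylogarithmic $B$, the optimal worst-case excess risk is $B^{-2r}m^{-(r-1)/2}$ up to polylogarithmic factors. The upper bound extends to normalized composite linear disparities with at most three global constraints. *For CH2*, we show that global EO alone admits excess risk $(B\sqrt m)^{-r}$, up to such factors, when the four group–label probabilities are bounded below. Hence, at excess risk $m^{-r/2}$ with polylogarithmic messages, local EO takes no rounds, global EO takes at most $r$, and the two together take exactly $r+1$.

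## 1 Introduction

A model trained by federated learning (FL) may have to treat sensitive groups alike at two levels. **Local fairness** compares the groups within each client. **Global fairness** compares them after the clients are pooled. For heterogeneous clients, neither implies the other (Hamman and Dutta 2024).

LoGoFair (Zhang et al. 2025a) enforces both through a bi-level dual problem. Each client optimizes its local multipliers privately, and only the global multipliers are exchanged. Its authors cite an $O(1/T)$ rate after $T$ rounds for a smoothed objective. Two challenges (CH) arise in asking how much better one can do.

**CH1:** *Finding the best trade-off among rounds, bits and clients.* A client need not send gradients. It can describe many classifiers at once, and random errors in these descriptions can cancel across clients. A lower bound must cover all such messages.

**CH2:** *Finding the communication cost of local fairness.* Eliminating the local multipliers leaves a dual problem of the same dimension as for global fairness alone. This suggests that local constraints are free. We show that they are not.

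Our contributions, for fixed $r\ge2$ and fixed tolerances, are the following:

- For tolerances at most $0.01$ and large $m$, every protocol for local and global EO has worst-case excess risk $\Omega(B^{-2r}m^{-(r-1)/2})$.
- Given at least polylogarithmic $B$, a protocol matches this bound up to polylogarithmic factors. It handles normalized composite linear disparities with at most three global constraints.
- For global EO alone, with group–label probabilities bounded below, another protocol gains a factor $\sqrt m$ in every round. With short messages, adding local constraints therefore costs an extra round.

## 2 Related Work

### 2.1 Fair Federated Learning

Hardt, Price, and Srebro (2016) introduced post-processing for EO. LoGoFair and its multi-class successor FedFACT (Zhang et al. 2025b) treat both fairness levels by iterative dual methods. Duan et al. (2025) let the server solve one linear program over a simplex inside each client's ROC region, which need not contain the optimum. Our last round solves a program of that kind over adaptively chosen polygons. Xue and Yu (2026) study non-interactive private protocols for demographic parity. We know of no published round–bit lower bound for local and global EO.

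### 2.2 Communication with Few Rounds

We use the simultaneous-round model of Alon et al. (2015). The closest lower bound is that of Assadi, Karpov, and Zhang (2019), who show that two sites need $\Omega(n^{1/2r})$ bits for planar linear programs with $n$ constraints. Our nesting of convex curves follows that line of work, and our analysis is a form of pointer chasing (Nisan and Wigderson 1993). Two-site bounds do not give the dependence on $m$, which is where our separation lies.

Our protocols borrow tangent approximation of convex curves (Rote 1992), randomized telescoping (Rhee and Glynn 2015), multi-pass selection (Munro and Paterson 1980), and the $\sqrt m$ saving in distributed rank estimation (Huang et al. 2011).

## 3 Preliminaries

### 3.1 Fairness Notion

Let $(X,A,Y,C)$ consist of features, a group $A\in\{\pm1\}$, a label $Y\in\{0,1\}$ and a client $C\in[m]$. A classifier $h(x,a,c)\in[0,1]$ gives the probability of predicting $1$. Write $\eta=P(Y=1\mid X,A,C)$ and $p_{a,c}=P(A=a,C=c)$, and let $\mathbb E_{a,c}$ be expectation given $A=a,C=c$. If $\mathcal R(h)$ is the misclassification risk, the *gain* of $h$ is

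$$\mathcal G(h)=P(Y=1)-\mathcal R(h)=\sum_{a,c}p_{a,c}\mathbb E_{a,c}[(2\eta-1)h].$$

A *composite linear disparity* (Zhang et al. 2025a) is specified by affine maps $\psi^{a,c}$ into $\mathbb R^{K_l}$ and $\phi^{a,c}$ into $\mathbb R^{K_g}$:

$$\mathscr D^{l,c}(h)=\sum_a\mathbb E_{a,c}[\psi^{a,c}(\eta)h],\qquad \mathscr D^g(h)=\sum_{a,c}\mathbb E_{a,c}[\phi^{a,c}(\eta)h].$$

We call it *normalized* if every coordinate satisfies $\mathbb E_{a,c}|\psi^{a,c}_k|\le1$ and $\sum_{a,c}\mathbb E_{a,c}|\phi^{a,c}_k|\le2$. EO is the case where both vectors hold the differences between the groups in true and false positive rates. EO, demographic parity and equality of opportunity are normalized.

The problem is

$$\min_h\mathcal R(h)\quad\text{s.t.}\quad \|\mathscr D^{l,c}(h)\|_\infty\le\delta^l\ \ (c\in[m]),\qquad\|\mathscr D^g(h)\|_\infty\le\delta^g.\tag{1}$$

If $h$ violates the constraints by at most $\gamma$, and $\delta=\min(\delta^l,\delta^g)$, then $\frac{\delta}{\delta+\gamma}h$ is feasible and loses at most $\gamma/\delta$ in gain. We call this *rescaling*.

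### 3.2 Communication in Federated Learning

The law of $(A,Y,C)$, the maps $\psi,\phi$ and the tolerances are public. Client $c$ knows the law of $(X,A,Y)$ given $C=c$, which may be an empirical law.

**Definition 1.** In each round of an *$(r,B)$-protocol*, the clients simultaneously send prefix-free messages, and the server broadcasts them. Randomness is allowed. On every instance, the expected total length of the clients' messages over all $r$ rounds is at most $mB$. Each client then chooses $h(\cdot,\cdot,c)$. The protocol has *excess risk* $\varepsilon$ if, on every instance, with probability at least $2/3$, $h$ is feasible for (1) and within $\varepsilon$ of optimal.

Throughout, $m\ge2$ and $L=\log_2(mB)$. Constants in $O(\cdot)$ and $\lesssim$ may depend on the parameters that a theorem fixes.

## 4 Communication Cost of Local and Global Fairness

### 4.1 Overview

One round can shrink the uncertainty in the dual objective by a factor $B^2\sqrt m$. The factor $B^2$ comes from approximating ROC regions by polygons, and $\sqrt m$ from cancellation across clients.

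The last round differs, because the clients' choices must add up to a fair classifier. If the server chooses among classifiers already described to it, the losses do not cancel, and the round gains only $B^2$. If the clients optimize privately, their total disparity fluctuates. Without local constraints, earlier rounds can make this fluctuation small. With them, it can stay large.

### 4.2 Lower Bound

**Theorem 1 (Local and global EO).** *For every $r\ge2$ there are $c_r,m_r>0$ with the following property. Let $\delta^l,\delta^g\in(0,0.01]$, $m\ge m_r$ and $B\ge1$. Every $(r,B)$-protocol for local and global EO has excess risk at least*

$$c_r\,B^{-2r}m^{-(r-1)/2}.$$

*This holds even for equally weighted clients with all $P(A=a,Y=y)=1/4$. (Proof in **Appendix A**.)*

In the hard instances, tight local constraints tie each client's two groups together. The client's demographics then decide which global constraint it affects. We use clients that respond weakly to one global constraint and act strongly on the other.

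**Remark.** By rescaling, allowing violations of size $\varepsilon$ changes the bound only by a factor depending on the tolerances. The bound also holds for atomless scores, which LoGoFair assumes (Appendix A, step 6).

### 4.3 A Matching Post-Processing Procedure

**Theorem 2 (Composite linear disparities).** *Fix $r\ge2$, $\delta^l,\delta^g\in(0,1]$, $K_l$ and $K_g$, where $K_g\le3$ or $r=2$. There is a constant $\kappa$ such that, for $B\ge\kappa L^7$, every normalized composite linear disparity has an $(r,B)$-protocol with excess risk at most*

$$L^\kappa B^{-2r}m^{-(r-1)/2}.$$

*(Proof in **Appendix B**.)*

EO has $K_g=2$, so Theorems 1 and 2 answer **CH1**.

### 4.4 Removing the Local Constraints

**Theorem 3 (Global EO alone).** *Fix $r\ge2$, $\delta^g\in(0,1]$ and $\pi>0$. Drop the local constraints, and suppose all $P(A=a,Y=y)\ge\pi$. There is a constant $\kappa$ such that, for $B\ge\kappa L^7$, some $(r,B)$-protocol for EO has excess risk at most $L^\kappa(B\sqrt m)^{-r}$. (Proof in **Appendix C**.)*

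Without the global constraint, (1) splits across clients. Substituting $\varepsilon=m^{-r/2}$ into the three theorems therefore answers **CH2**.

**Corollary 1.** *Fix $r\ge2$ and $\delta^l,\delta^g\in(0,0.01]$, and let all $P(A=a,Y=y)=1/4$. The worst-case cost of excess risk $m^{-r/2}$ is as follows.*

| Constraints | Rounds | Bits per client |
|---|---|---|
| Local EO | $0$ | $0$ |
| Global EO | $r$ | at most $\mathrm{polylog}\,m$ |
| Both | $r$ | $m^{1/(4r)}$, up to polylogarithmic factors |
| Both | $r+1$ | at most $\mathrm{polylog}\,m$ |

## 5 Conclusion

For fixed $r\ge2$ and small fixed tolerances, we determined the trade-off among bits, clients and excess risk for local and global EO, up to polylogarithmic factors. Constraints that each client can enforce alone turn out to make the shared problem harder.

The results are worst-case and asymptotic. They do not address sampling error, computation, privacy or broadcast cost. The case $K_g\ge4$, $r\ge3$ remains open.

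## References

- Alon, Nisan, Raz, and Weinstein. 2015. Welfare maximization with limited interaction. arXiv:1504.01780.
- Assadi, Karpov, and Zhang. 2019. Distributed and streaming linear programming in low dimensions. arXiv:1903.05617.
- Bobkov and Chistyakov. 2014. Bounds on the maximum of the density for sums of independent random variables. *J. Math. Sci.* 199.
- Bronshtein and Ivanov. 1975. The approximation of convex sets by polyhedra. *Siberian Math. J.* 16.
- Duan, Xu, Shi, and Lemmon. 2025. The cost of local and global fairness in federated learning. arXiv:2503.22762.
- Hamman and Dutta. 2024. Demystifying local and global fairness trade-offs in federated learning using partial information decomposition. *ICLR*.
- Hardt, Price, and Srebro. 2016. Equality of opportunity in supervised learning. *NeurIPS*.
- Huang, Wang, Yi, and Liu. 2011. Sampling based algorithms for quantile computation in sensor networks. *SIGMOD*.
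- Munro and Paterson. 1980. Selection and sorting with limited storage. *Theoret. Comput. Sci.* 12.
- Nisan and Wigderson. 1993. Rounds in communication complexity revisited. *SIAM J. Comput.* 22.
- Rhee and Glynn. 2015. Unbiased estimation with square root convergence for SDE models. *Oper. Res.* 63.
- Rogozin. 1961. An estimate for concentration functions. *Theory Probab. Appl.* 6.
- Rote. 1992. The convergence rate of the sandwich algorithm for approximating convex functions. *Computing* 48.
- Xue and Yu. 2026. Federated fairness-aware classification under differential privacy. arXiv:2603.24392.
- Zhang, Chen, Han, Zhong, and Zheng. 2025a. LoGoFair: Post-processing for local and global fairness in federated learning. arXiv:2503.17231.
- Zhang, Han, Feng, Zhang, Li, and Chen. 2025b. FedFACT: A provable framework for controllable group-fairness calibration in federated learning. arXiv:2506.03777.

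## Appendix A. Proof of Theorem 1

We use two known results.

**Lemma 1** (Bobkov and Chistyakov 2014). *A sum of $N$ independent vectors in $\mathbb R^d$, each with density at most $K$, has density at most $K(e/N)^{d/2}$.*

**Lemma 2** (Rogozin 1961). *Suppose each of $N$ independent real variables gives probability at most $5/6$ to every interval of length $\zeta$. Then their sum gives probability $O((1+y/\zeta)/\sqrt N)$ to every interval of length $y$.*

**Proof sketch.** A hidden path in a tree determines the optimal global multiplier. At the end of the path, each of many clients holds a bit that determines its best classifier. After $r$ rounds, many of these bits are still uncertain. Clients that ignore their bits lose accuracy, and clients that follow them make the global disparity fluctuate.

**1) Building a client.** Every client has weight $1/m$ and public parameters $\alpha\in[-0.6,0.5]$ and $|\beta|\le1/2$, with

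$$P(A=a,Y=1\mid c)=\tfrac{1+a\alpha}4,\qquad P(A=a,Y=0\mid c)=\tfrac{1+a\beta}4.$$

Each parameter will sum to zero over the clients. The private input is a nonincreasing step function $g:[-\frac18,\frac18]\to[-0.15,0.15]$. Define

$$V(\tfrac34)=\tfrac14,\qquad V'(\tfrac34+t)=\frac{1-g(t)}{1+\beta/8}\quad(|t|\le\tfrac18),$$

and extend $V$ linearly to $V(0)=0$ and $V(1)=1$. On the three parts its slopes lie in $(0,0.24]$, $[0.8,1.23]$ and $[4.7,5.2]$. So $V$ is convex and increasing.

In group $+1$, let $X$ be uniform on $[0,1]$ given $Y=1$, and have distribution function $V$ given $Y=0$. In group $-1$, let $X=Y$.

Write $(u_a,v_a)$ for the client's true and false positive rates. Then $v_+\ge V(u_+)$, with equality for threshold rules, while group $-1$ can attain any rates. For a locally fair classifier, the following are nonnegative:

$$e_1=u_++\delta^l-u_-,\qquad e_2=v_--v_++\delta^l,\qquad e_3=v_+-V(u_+).$$

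The global disparities satisfy

$$mD_1=\sum_{c,a}a(1+a\alpha)u_a,\qquad mD_2=\sum_{c,a}a(1+a\beta)v_a.$$

For $\lambda\in[0.19,0.2]$, expanding gives $4m(\frac12-\mathcal R)-m(\lambda D_1+D_2/8)=\sum_c\Phi_c$, where

$$\Phi_c=\text{const}+\Psi(u_+)-(1-\alpha)(1+\lambda)e_1-\tfrac78(1-\beta)e_2-2(1+\tfrac\beta8)e_3,\tag{2}$$

$$\Psi(u)=2(1-\alpha\lambda)u-2(1+\beta/8)V(u).$$

The function $\Psi$ is concave, and $\Psi'(\frac34+t)=2(g(t)-\alpha\lambda)$. Hence a client maximizes $\Phi_c$ among locally fair classifiers by taking $e_1=e_2=e_3=0$ and $u_+=\frac34+t$, at any $t$ where $g$ meets or jumps past $\alpha\lambda$.

**2) The hard distribution.** Let $n=\lfloor m/4\rfloor$ and $M=\lceil\kappa_rB\rceil$, with $\kappa_r$ large. Set

$$b=\frac1{100M^r},\qquad s=\frac{(8\sqrt n)^{1-r}}{10},\qquad w_j=\frac{(8M\sqrt n)^{1-j}}{100M}.$$

Thus $w_r=10sb$. Take the $M$-ary tree of depth $r$. Identify a leaf $i_1\dots i_r$ with the integer $\ell$ having these base-$M$ digits, and put $\lambda_\ell=\frac15-b\ell$.

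Form four teams of $n$ clients.

- The *root* team shares a digit $J\in\{0,\dots,M-1\}$.
- A *pointer* client $c$ holds a label $\xi_{c,\nu}\in[-\frac12,\frac12]$ for each node $\nu$ of depth $1,\dots,r-1$.
- A *leaf* client $c$ holds a bit $\sigma_{c,\ell}$ for each leaf.
- The *slack* team holds nothing private.

Define

$$q_c(\ell)=w_1i_1+\sum_{j=2}^rw_j\big(i_j-M\sqrt n\,\xi_{c,i_1\dots i_{j-1}}\big)-2sb\ell,$$

$$k_c(\ell)=b\Big(\ell+\frac{\sigma_{c,\ell}}2\Big),\qquad t_J=\frac{w_1J-\frac mn(\delta^g+\delta^l)}{1+2s}.$$

All three have absolute value at most $0.1$. If $\ell$ and $\ell+1$ first differ in digit $j$, the later terms of the sum change by at most $2w_j/7$. Therefore $q_c(\ell+1)-q_c(\ell)\ge\frac57w_r-2sb>2sb$.

The table below thus defines valid clients for all inputs. Each $g$ is constant between the listed steps and beyond them.

| Team | $(\alpha,\beta)$ | $g$ |
|---|---|---|
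| root | $(-\frac12-s,0)$ | drops from $\alpha/8$ to $\alpha/4$ at $t_J$ |
| pointer | $(\frac12,0)$ | takes the value $\lambda_\ell/2$ from $q_c(\ell)-sb$ to the next step |
| leaf | $(s,\frac12)$ | drops from $s(\lambda_\ell+b/2)$ to $s(\lambda_\ell-b/2)$ at $k_c(\ell)$ |
| slack | $(0,-\frac12)$ | $0$ |
| at most 3 others | $(0,0)$ | drops from $0.1$ to $-0.1$ at $0$ |

Let $\mathsf P$ make $J$, the labels and the bits independent and uniform. Put $S_\nu=\sum_c\xi_{c,\nu}$, and define disjoint intervals

$$I_i=[\,i\sqrt n/M,\ i\sqrt n/M+sb\,]\subset[0,\sqrt n],\qquad 0\le i<M.$$

The density of $S_\nu$ is symmetric and unimodal, so on $[0,\sqrt n]$ it is at least $\mathsf P(\sqrt n\le S_\nu\le2\sqrt n)/\sqrt n$. By the central limit theorem,

$$\pi_i:=\mathsf P(S_\nu\in I_i)\gtrsim sb/\sqrt n.\tag{3}$$

The *hidden path* starts at the root $\nu_0$ and takes $i_1=J$. For $j\ge2$ it takes $i_j=i$ if $S_{\nu_{j-1}}\in I_i$, and it stops if there is no such $i$.

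Let $\Lambda_j=\prod_{k=2}^j(M\pi_{i_k})^{-1}$ if $\nu_j$ exists, and $\Lambda_j=0$ otherwise. Each step examines fresh labels, so $\mathbb E_{\mathsf P}\Lambda_j=1$. The hard distribution is $\mathsf Q=\Lambda_r\mathsf P$. Under it, the path reaches a leaf $\ell$.

**3) What a successful output must satisfy.** Take $\lambda=\lambda_\ell$. Then $\Phi_c$ is maximized at $t_J$ for root clients and at $k_c(\ell)$ for leaf clients. Pointer clients may use any $t$ within $sb$ of $q_c(\ell)$, and slack clients any $|t|\le\frac18$.

With bars denoting team averages, such choices give

$$mD_1=m\delta^g+n(\bar t_{\rm pointer}+2s\bar k(\ell)-w_1J),\qquad mD_2=m\delta^l+n(\bar v_{+,\rm leaf}-\bar v_{+,\rm slack}).$$

By the definition of the path, $|\bar q(\ell)+2s\bar k(\ell)-w_1J|\le sb$. So the pointer clients can make $D_1=\delta^g$. Also $\bar v_{+,\rm leaf}\in[0.25,0.27]$, and the slack clients can attain any $v_+$ within $2/15$ of $1/4$. So they can make $D_2=\delta^g$.

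This gives a feasible $h^*$ that maximizes every $\Phi_c$. For any feasible $h$, put $\mathrm{loss}_c=\Phi_c(h^*)-\Phi_c(h)$. Then

$$4m(\mathcal R(h)-\mathcal R(h^*))=\sum_c\mathrm{loss}_c+m\lambda(\delta^g-D_1)+\tfrac m8(\delta^g-D_2),$$

and every term on the right is nonnegative. Let $z_c$ be client $c$'s summand in $mD_2$. Success implies

$$\sum_c\mathrm{loss}_c\le4m\varepsilon,\qquad\sum_cz_c\in[m\delta^g-32m\varepsilon,\ m\delta^g].\tag{4}$$

For a leaf client, $z_c=V(u_+)+e_3-e_2/2+\delta^l/2$. Let $z_c^*$ be its value at $h^*$. By (2),

$$\mathrm{loss}_c\ge sb\,|u_+-\tfrac34-k_c(\ell)|+\tfrac13(e_2+e_3)\ge\tfrac{sb}6|z_c-z_c^*|.$$

Call a leaf client *inaccurate* if $|z_c-z_c^*|>b/16$. Suppose that $\varepsilon\le c_0sb^2$ for a small constant $c_0$. Then success allows at most $n/100$ inaccurate clients.

Finally, let $\gamma_\ell$ be the slope of $V$ just before the step at $k_c(\ell)$. These slopes do not depend on the bits, and

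$$V(\tfrac34+k_c(\ell))=\tfrac14+\gamma_\ell k_c(\ell)-\sum_{\ell'<\ell}(\gamma_{\ell'+1}-\gamma_{\ell'})k_c(\ell').$$

Changing $\sigma_{c,\ell}$ moves this value by at least $0.4b$. All other bits together move it by at most $(\gamma_\ell-\gamma_0)b/2\le b/100$. So the possible values of $z_c^*$ for $\sigma_{c,\ell}=0$ and for $\sigma_{c,\ell}=1$ lie in two half-lines at distance $b/4$.

**4) Many bits stay uncertain.** We define histories $\mathcal H_0,\dots,\mathcal H_r$ that contain more than the transcript. The history $\mathcal H_0$ holds all of the protocol's randomness. Initially every pointer and leaf client is *active*. Let $W_c$ be the input of client $c$, and $W_c^\nu$ its part in the subtree rooted at $\nu$.

At stage $j$, append the messages of round $j$. Then append $J$ if $j=1$, or all labels at $\nu_{j-1}$ if $j\ge2$. This reveals $\nu_j$. If the path stops, so does the process.

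For each active client, let $f$ be the density of the current $\mathsf P$-posterior of $W_c^{\nu_j}$ relative to its prior. Let $\tau$ be their total variation distance.

- If $\tau>1/4$, deactivate the client.
- Otherwise keep it active with probability $\min\{1,1/f(W_c^{\nu_j})\}$, using a fresh private coin.

Append these decisions to obtain $\mathcal H_j$. The conditional probability of deactivation is at most $4\tau$. A surviving client has posterior density $\min(f,1)/(1-\tau)\le4/3$.

Regard the root team as one party. Each appended item depends only on one party's input and coin, and on the preceding history. Hence the parties' inputs remain conditionally independent under $\mathsf P$.

Call a history *good* if at least $n/2$ pointer clients and $n/2$ leaf clients are active. For good $\mathcal H_{j-1}$ and active $c$, we claim that

$$\mathbb E_{\mathsf P}\big[\Lambda_r\mathbf 1\{i_j=i\}\mid\mathcal H_{j-1},W_c\big]\lesssim\Lambda_{j-1}/M.\tag{5}$$

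Let $j\ge2$ and $d=r-j+1$. Each continuation $(i_j,\dots,i_r)$ confines $d$ sums to intervals of length $sb$. At least $n/2-1$ other active pointer clients contribute independent vectors, each of density at most $4/3$, to these sums. By Lemma 1, the continuation has probability $O((sb/\sqrt n)^d)$.

By (3), it contributes $O(\Lambda_{j-1}M^{-d})$ to the left side of (5). There are $M^{d-1}$ continuations with $i_j=i$, which proves the claim. For $j=1$, the independent digit $J$ supplies the factor $1/M$, and the same calculation bounds the rest by $O(1)$.

Next, let $\tau_{c,i}$ be the value that $\tau$ takes if $i_j=i$. By conditional independence, it depends only on $\mathcal H_{j-1}$ and on client $c$'s own message and revealed label. So the corresponding deactivation probability, over the coin, is a function of $(\mathcal H_{j-1},W_c)$.

Let $B_c$ be the expected length of the client's message given $\mathcal H_{j-1}$. The relative entropy of $W_c^{\nu_{j-1}}$ from its prior is at most $\ln\frac43$ before the message. In expectation it is at most $1+B_c$ afterwards. The prior is a product over the label and the $M$ child subtrees. The chain rule, superadditivity of relative entropy and Pinsker's inequality give $\sum_i\mathbb E_{\mathsf P}[\tau_{c,i}^2\mid\mathcal H_{j-1}]\le1+B_c$. Therefore

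$$\sum_i\mathbb E_{\mathsf P}[\tau_{c,i}\mid\mathcal H_{j-1}]\le\sqrt{M(1+B_c)}.$$

With (5), this bounds the $\mathsf Q$-expected number of deactivations at stage $j$ from good histories by

$$O(M^{-1})\,\mathbb E_{\mathsf P}\Big[\Lambda_{j-1}\sum_c\sqrt{M(1+B_c)}\Big]\lesssim m\sqrt{(1+B)/M}.$$

Here we used Jensen's inequality and the bit budget under the input distribution $\Lambda_{j-1}\mathsf P$.

If $\mathcal H_r$ is not good, more than $n/2$ such deactivations have occurred over the $r$ stages. For large $\kappa_r$, Markov's inequality gives $\mathsf Q(\mathcal H_r\text{ is good})\ge0.9$.

**5) Failure of the protocol.** Fix a good $\mathcal H_r$. It determines $\Lambda_r$, so $\mathsf P$ and $\mathsf Q$ have the same conditional law. In particular, the $z_c$ are independent. For an active leaf client, each value of $\sigma_{c,\ell}$ has probability at least $1/3$.

Suppose first that at least $n/4$ active leaf clients are each inaccurate with probability at least $1/6$. These events are independent. By Hoeffding's inequality, the probability of at most $n/100$ inaccurate clients is $e^{-\Omega(n)}$.

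Otherwise, at least $n/4$ active leaf clients are inaccurate with probability below $1/6$. By step 3, each of their $z_c$ gives probability at least $1/6$ to each of two half-lines at distance $b/8$. Apply Lemma 2 with $\zeta=b/16$. The second condition in (4) then has probability

$$O\big(n^{-1/2}+\sqrt m\,\varepsilon/b\big)=O(n^{-1/2}+c_0),$$

because $r\ge2$ implies $s\le n^{-1/2}$.

In both cases, the conditional success probability is at most $0.1$ for large $m$ and small $c_0$. The protocol therefore succeeds under $\mathsf Q$ with probability at most $0.2$, a contradiction. Hence

$$\varepsilon>c_0sb^2\gtrsim B^{-2r}m^{-(r-1)/2}.\qquad\square$$

**6) Atomless scores.** No slope of any $V$ equals $1$. So $\eta$ almost surely differs from its mean $\bar\eta$ given $(A,C)$. Add a feature $\omega$, uniform on $[0,\omega_0]$, and with probability $\omega$ resample $X$ given $(A,C)$. The new score $(1-\omega)\eta+\omega\bar\eta$ is atomless.

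Every classifier for the new instance can be simulated on the old one with the same rates. By rescaling, the two optimal risks differ by $O(\omega_0)$. Letting $\omega_0\to0$ transfers the bound.

## Appendix B. Proof of Theorem 2

Put $\theta=(mB)^{-10r}$ and $k=\lfloor B/(\kappa'L^6)\rfloor$, with $\kappa'$ large. By taking $\kappa$ larger still, we may assume that $k/L$ exceeds any given constant. We need two geometric lemmas.

**Lemma 3.** *A convex body $E\subset\mathbb R^K$ has a point $o$ with $o-E\subset K(E-o)$ and the following property. For $0<x<1$, a polytope with $O(x^{-(K-1)/2})$ vertices lies between $o+(1-x)(E-o)$ and $E$.*

*Proof.* By John's theorem, in suitable affine coordinates $o=0$ and $E$ lies between the balls of radii $1$ and $K$. Bronshtein and Ivanov (1975) approximate a convex body in a bounded ball to Hausdorff distance $x/2$ by a polytope with $O(x^{-(K-1)/2})$ vertices. Apply this to $(1-x/2)E$. $\square$

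**Lemma 4.** *Let $Z\ni0$ and $W$ be compact convex subsets of a disc of radius $O(1)$. Let $h_Z$ be the support function of $Z$, and suppose that on every segment in $W$ it lies at most $y$ below its chord. For each integer $q\ge1$ there is a set $N\subset Z$ of $O(qL^2)$ points, including $0$, with $h_Z-h_N\le3y/q^2+O(\theta)$ on $W$.*

*Proof.* Vectors of norm at most $\theta$ are covered by $0\in N$. Cover the others by $O(L)$ closed annular sectors of angle $45^\circ$, in each of which the norm varies by at most a factor $2$.

In each sector, join the two points of $W$ with extreme angles. This segment lies in $W$. Every point of $W$ in the sector is a multiple, by a factor at most $3$, of a point on the segment. By homogeneity, it suffices to get error $y/q^2+O(\theta)$ on each segment.

Parametrize the segment by $[0,1]$ and subtract the chord from $h_Z$. The result is convex with values in $[-y,0]$, and each supporting line at an interior point comes from a point of $Z$. Maximizers at the endpoints handle parameters within $\theta$ of them. Cover the rest by $O(L)$ intervals $[x,2x]$ with $x\le1/4$, and their mirror images.

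On such an interval, the slopes lie in $[-y/x,y/x]$. Choose supporting lines at $q+1$ equally spaced points. Choose one more for each multiple of $y/(xq)$ that occurs as a subgradient. Every point then has a chosen line whose contact point is within $x/q$ of it and whose slope is within $y/(xq)$ of its own. The error is at most the product, $y/q^2$. $\square$

**Proof sketch.** Clients send short lists of classifiers that approximate their dual functions with small relative error. For $r-1$ rounds, randomized versions of these lists shrink a region around the dual optimum. In the last round, the server mixes listed classifiers.

**1) The dual and its approximation.** The *profile* of a classifier on group $a$ of client $c$ is

$$\mathbb E_{a,c}\big[h\cdot(p_{a,c}(2\eta-1),\ \phi^{a,c}(\eta),\ \psi^{a,c}(\eta))\big].$$

It is a linear function of $(\mathbb E_{a,c}h,\mathbb E_{a,c}\eta h)$. So the profiles form a compact convex set $Z_a\ni0$, of radius $O(1)$, inside a plane.

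Let $H_c(\lambda)$ be the maximum of client $c$'s part of $\mathcal G-\lambda\cdot\mathscr D^g$ over locally fair classifiers. By the minimax theorem,

$$H_c(\lambda)=\min_\mu F(\lambda,\mu),\qquad F(\lambda,\mu)=\sum_ah_{Z_a}(1,-\lambda,-\mu)+\delta^l\|\mu\|_1.$$

Put $H_0=\delta^g\|\lambda\|_1$, $H=\sum_{c=0}^mH_c$, $H^*=\min H$ and $\Delta=H-H^*$. The optimal gain is at most $H^*$. The function $H$ is $O(1)$-Lipschitz, $H\ge H_0$, and $H(0)\le1$. Hence $\{\Delta\le1\}$ lies in $E_0=\{\|\lambda\|_1\le2/\delta^g\}$.

A *menu* is a finite list of classifiers for each group, including zero. It is sent as profiles rounded to precision $\theta$. Define $\tilde H_c$ and $\tilde F$ as above, using the convex hulls of the rounded profiles.

Let $T_c$ be an affine function supporting $H_c$ at a point of $E_0$, and put $f_c=H_c-T_c\ge0$. We claim that for each integer $q\ge1$, some menu of $O(qL^4)$ bits satisfies

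$$|\tilde H_c-H_c|\le f_c/q^2+O(\theta)\quad\text{on }E_0.\tag{6}$$

Both $F$ and $\tilde F$ are at least $\delta^l\|\mu\|_1$ and are $O(1)$ at $\mu=0$. So we may restrict $\mu$ to a fixed ball, and $\lambda$ to $E_0$.

For each of the $O(L)$ dyadic levels $y$ between $\theta$ and $O(1)$, consider the convex set $\{F-T_c\le y\}$. Since $F-T_c\ge0$, the function $F$ lies at most $y$ below its chords on this set. The same is then true of each of its convex summands.

Project the vectors $(1,-\lambda,-\mu)$ from this set onto the plane of $Z_a$, and apply Lemma 4 with parameter $4q$. Take the union of the resulting points over all levels. Using at each $(\lambda,\mu)$ the smallest level that contains it, we get

$$-O(\theta)\le F-\tilde F\le(F-T_c)/q^2+O(\theta).$$

Minimizing over $\mu$ proves (6).

**2) Allocating bits.** The parties maintain a convex body $E\subset E_0$ and a number $g$ with

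$$\{\Delta\le g\}\subset E\subset\{\Delta\le\kappa_0g\},\tag{7}$$

where $\kappa_0\ge17$ is a constant. Initially $(E,g)=(E_0,1)$.

Take $o$ from Lemma 3, and choose all $T_c$, including $T_0$, at $o$. On $E$, the affine function $\sum_cT_c$ exceeds its value at $o$ by at most $\kappa_0g$. Since $o-E\subset K_g(E-o)$, it also falls below that value by at most $O(g)$. Thus $\sum_cf_c\lesssim g$ on $E$.

For $\lambda\in E$, put $x_j=2^{-j}$ and $\lambda_j=o+(1-x_j)(\lambda-o)$. Because $H(\lambda_j)\ge H^*$,

$$\sum_c[f_c(\lambda)-f_c(\lambda_j)]\le\Delta(\lambda)+O(gx_j).\tag{8}$$

Every summand is nonnegative, since $f_c$ is nondecreasing along rays from $o$.

Let $I=\lceil\log_2m\rceil$. Client $c$ computes

$$W_c=\max_{1\le j\le I}\ x_j\max_{\lambda\in E}f_c(\lambda_j),\qquad k_c=k\lceil1+mW_c/g\rceil.$$

For $K_g\le3$, the polytope in Lemma 3 has $O(1/x_j)$ vertices. Bound each inner maximum by the sum of $f_c$ over these vertices. Summing over $c$ and $j$ gives $\sum_cW_c\lesssim gL$, and so $\sum_ck_c\lesssim kmL$. If $r=2$, this step is used only on the polytope $E_0$, where it works for any fixed $K_g$.

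We claim that for $\lambda\in E$,

$$\Big(\sum_{c\ge1}\frac{f_c(\lambda)^2}{k_c^4}\Big)^{1/2}\lesssim\frac{Lg}{k^2\sqrt m}+\frac{\Delta(\lambda)}{k^2}.\tag{9}$$

Let $j^*$ be the largest $j\in[I]$ with $gx_j\ge\Delta(\lambda)$, or $0$ if there is none. Split $f_c(\lambda)$ into the increments $d_{c,j}=f_c(\lambda_j)-f_c(\lambda_{j-1})$ for $1\le j\le j^*$, and a remainder.

We have $0\le d_{c,j}\le W_c/x_j$, and (8) gives $\sum_cd_{c,j}\lesssim gx_j$. Since $k_c^4\ge k^4mW_c/g$,

$$\sum_c\frac{d_{c,j}^2}{k_c^4}\le\frac g{k^4mx_j}\sum_cd_{c,j}\lesssim\frac{g^2}{k^4m}.$$

By (8) and the choice of $j^*$, the remainders sum to $O(\Delta(\lambda)+g/m)$. The triangle inequality now gives (9).

**3) Shrinking the region.** Let $H_c^{(i)}$ be the function in (6) for $q=2^ik_c$. Client $c$ sends menu $0$. Independently for each $i\in[I]$, it sends menus $i-1$ and $i$ with probability $2^{-i}$. Let $\chi_i$ indicate this event. The expected total cost is $O(kmL^6)$ bits. The server forms

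$$\hat H_c=H_c^{(0)}+\sum_{i=1}^I2^i\chi_i\big(H_c^{(i)}-H_c^{(i-1)}\big),\qquad\hat H=H_0+\sum_{c\ge1}\hat H_c.$$

The mean of $\hat H_c$ is $H_c^{(I)}$, so the total bias is $O(g/(km)^2+m\theta)$. By (6), $\hat H_c(\lambda)$ ranges over an interval of length $O(f_c(\lambda)/k_c^2+m\theta)$.

Apply Hoeffding's inequality and (9) at each point of a $\theta$-net of $E$. With probability at least $1-\theta$, all net points satisfy

$$|\hat H-H|\le g'+\Delta/2,\qquad g'=\kappa_1\frac{L^2g}{k^2\sqrt m}\le g,$$

for a constant $\kappa_1$. The minimum of $\hat H$ on the net then lies in $[H^*-g',H^*+2g']$.

Keep the net points where $\hat H$ is within $5g'$ of this minimum. Every net point with $\Delta\le2g'$ is kept, and every kept point has $\Delta\le16g'$. Let $E'$ be the intersection of $E$ with the closed $\theta$-neighborhood of their convex hull. Then $(E',g')$ satisfies (7).

To control the cost after a failure, cap each $k_c$ at a large constant times $km$. The cap is inactive under (7), and failures have probability $O(\theta)$.

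**4) The last round.** After $r-1$ rounds, $g=(\kappa_1L^2/(k^2\sqrt m))^{r-1}$. Each client now sends one menu with $q=k$, using the tangent at the current $o$. By (6), the convex function $\tilde H=H_0+\sum_c\tilde H_c$ is within $\gamma=O(g/k^2)\le g/2$ of $H$ on $E$.

For $\lambda\notin E$, the segment from a minimizer $\lambda^*$ of $H$ to $\lambda$ contains a point $\lambda'\in E$ with $\Delta(\lambda')=g$. There $\tilde H(\lambda')\ge H^*+\gamma\ge\tilde H(\lambda^*)$. Convexity gives $\tilde H(\lambda)\ge\tilde H(\lambda')$. Hence $\min\tilde H\ge H^*-\gamma$.

The server maximizes the gain over mixtures of menu entries, subject to all constraints, using the rounded profiles. By linear programming duality, the value is $\min\tilde H$. The clients implement these mixtures. Rounding changes the gain and the constraints by $O(m\theta)$, and rescaling removes the violation. The excess risk is $O(g/k^2)$, as required. $\square$

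## Appendix C. Proof of Theorem 3

Keep $\theta$ and $k$ from Appendix B. Now $(u_a,v_a)$ denotes the pooled true and false positive rates of group $a$. With $\pi_{a,y}=P(A=a,Y=y)$ and $P_y=P(Y=y)$, the gain is $\sum_a(\pi_{a,1}u_a-\pi_{a,0}v_a)$. Say that $(u',v')$ *dominates* $(u,v)$ if $u'\ge u$ and $v'\le v$.

**Lemma 5.** *Let $T_\pm\subset[0,1]^2$ be compact convex sets containing $(0,0)$ and $(1,1)$. Suppose that two points $(u_a,v_a)\in\mathbb R^2$ satisfy the global constraints, and that each is dominated by a point of $T_a$. Then a pair in $T_+\times T_-$ dominates them and satisfies the constraints.*

*Proof.* Replace $u_a$ by $\max(u_a,0)$. Put $w_a=\min\{v:(u_a,v)\in T_a\}$, so that $w_a\le\min(u_a,v_a)$. Then $v_a'=\max(w_a,w_{-a}-\delta^g)$ lies in $[w_a,\min(u_a,v_a)]$. Hence $(u_a,v_a')\in T_a$, and $|v'_+-v'_-|\le\delta^g$. $\square$

**Proof sketch.** Without local constraints, each group has a single pooled ROC curve. We list $O(L)$ candidate pairs of thresholds, one of which supports an optimal solution. Each round locates every candidate about $k\sqrt m$ times more precisely.

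**1) Two sorted lists.** For group $a$, measure *mass* by the sum of the laws of $(X,C)$ given $(A,Y)=(a,1)$ and given $(A,Y)=(a,0)$. Let $\rho\in[0,1]$ be the density of the first law with respect to this sum.

Each client sorts its part by decreasing $\rho$ and cuts it into *items* of mass $\theta$. It randomizes on atoms and discards a remainder of mass less than $\theta$. It rounds each item's mean $\rho$ to the grid $(P_0+\theta(\mathbb Z+\frac12))\cap[0,1]$.

An item's *key* consists of this value, its client and its index, and takes $O(L)$ bits. Order each group's items by key, with $\rho$ decreasing, starting at position $0$. Pad the list with public dummy items, having $\rho=1$ at negative positions and $\rho=0$ beyond the end.

Put $U_a(x)=\int_0^x\rho$. The *curve point* at $x$ is $(U_a(x),x-U_a(x))$. Up to $O(m\theta)$, it is dominated by the rates of the classifier that accepts the real items before $x$. Conversely, up to $O(m\theta)$, the rates of any classifier are dominated by a curve point.

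Let (R) be the linear program that maximizes the gain, under the two global constraints, over points dominated by curve points. Shifting both groups' optimal rates by the same vector of size $O(m\theta)$ preserves the constraints. So the value of (R) is at least the optimal gain minus $O(m\theta)$.

**2) The candidates.** Choose an optimum of (R) with as many tight global constraints as possible. Keep these as equalities and drop the others. By convexity, the value is unchanged. Moreover, every maximizer of the new problem is feasible for (R), since the segment to an infeasible one would contain an optimum with another tight constraint.

In each case below, we give positions $(x_+,x_-)\in[-2,4]^2$ whose curve points dominate such a maximizer.

*(i) No constraint is tight.* Take $x_a$ to be the end of the items with $\rho>\pi_{a,0}/(\pi_{a,0}+\pi_{a,1})$.

*(ii) Only $u_-=u_++d$ is tight, where $d=\pm\delta^g$.* After minimizing the $v_a$, the gain is concave in $u=u_+$. Its slope is

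$$P_1-\sum_a\pi_{a,0}(1-\rho_a)/\rho_a,\tag{10}$$

where $\rho_a$ belongs to the item at which $U_a$ reaches $u_a$. We read (10) as $-\infty$ if some $\rho_a=0$.

Let $u^*$ be the smallest maximizer, and let $x_a$ be the first position where $U_a$ reaches the corresponding $u_a^*$. The slope is positive before $u^*$, so all items before $x_a$ have $\rho>\pi/2$.

If only the other constraint is tight, exchange the two labels and reverse the lists.

*(iii) Both constraints are tight.* Put $x_a=u_a+v_a$. Then $x_-=x_++d'$ for a known $d'$, and the gain is $u_+-P_0x_+$ plus a constant. Let $G_a(x)=U_a(x)-P_0x$. We must maximize the smaller of $G_+(x)$ and $G_-(x+d')+d''$, for a known $d''$.

Each of these functions is concave with a unique peak. Between the peaks, one increases and the other decreases. Their difference $D$ is monotone there, with

$$|D'|=|\rho_+-P_0|+|\rho_--P_0|.\tag{11}$$

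The maximizer is the point between the peaks that minimizes $|D|$.

Divide each list into $O(L)$ *bands*. On a band, $\rho-P_0$ has one sign and magnitude in $(w/2,w]$ for some scale $w$. The band boundaries of both lists cut the interval between the peaks into $O(L)$ pieces. On each piece, take the minimizer of $|D|$ as a candidate.

Running through all cases and signs gives $O(L)$ candidates.

**3) One round of search.** All candidates are treated in parallel. For each, the server keeps an interval of keys in each list, called its *window*. The window has mass at most $U$ and contains the item just before $x_a$. Initially all windows cover the positions $[-3,5]$, so the first messages do not depend on the candidate. In the first round, clients also report the counts that determine candidate (i).

Each client reports the exact number and $\rho$-sum of its items before the window, and of those in each band within the window. In each such band, it also sends its first key and every $t$-th key from a uniformly random offset, where $t=\lceil U/(\theta km)\rceil$. The expected total cost is $O(kmL^2+mL^3)$ bits.

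To estimate the position and the value of $G_a$ at a key, the server starts from the exact totals at the beginning of its band within the window. It then adds the preceding sampled items with weight $t$.

The clients' errors are independent and have mean zero. Each is $O(t\theta)$ for the position. For $G_a$, each is $O(t\theta w)$, because the sampled sequence $\rho-P_0$ is monotone and bounded by $w$. By Hoeffding's inequality, with probability at least $1-\theta$, at all keys

$$\text{position error}\le e,\qquad G_a\text{-error}\le ew,\qquad\text{where }e=\Theta\Big(\frac{U\sqrt L}{k\sqrt m}\Big).$$

In particular, every position in a window is within $O(e)$ of a known item in the same band. Also $U_a=G_a+P_0x$ is known to within $O(e)$.

These estimates locate each candidate to within $O(e)$:

- In case (i), the positions are known exactly.
- In case (ii), take any $u$ compatible with both windows. Evaluate (10) at known items whose $U_a$-values are within $O(e)$ of $u$ and $u+d$. By monotonicity, a positive value proves $u^*\ge u-O(e)$, and any other value proves $u^*\le u+O(e)$. This locates $u^*$. It also locates each $x_a$, which lies among the items with $\rho>\pi/2$.
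- In case (iii), let $w_\pm$ be the two band scales on the piece. On the part of the piece compatible with both windows, the server knows $D$ to within $O(e(w_++w_-))$. By (11), $|D'|\ge(w_++w_-)/2$. So minimizing the estimate of $|D|$ locates the candidate.

The new window consists of the keys in the old one whose estimated positions are within $O(e)$ of this location. Its mass is $O(e)$. A client that finds more than mass $U$ in a window sends no samples, so failures add negligibly to the expected cost.

**4) The output.** After $r$ rounds, $e\lesssim(\sqrt L/(k\sqrt m))^r$. For each candidate and group, the server picks a key in the final window. This key defines a threshold classifier whose rates are known to within $O(e)$. Clip these estimates to $[0,1]^2$.

For one candidate, the estimated rates dominate an optimum of (R) shifted by a common vector of size $O(e)$. The server maximizes the estimated gain over mixtures of the chosen classifiers and the two constants, subject to the estimated global constraints. By Lemma 5, the value is at least the optimal gain minus $O(e)$.

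The true gain and disparities differ from their estimates by $O(e)$. Rescaling gives a feasible classifier with excess risk $O(e)\le L^\kappa(B\sqrt m)^{-r}$. $\square$
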